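# Sequential Change Detection of a Correlation Structure with Two Readings per Instant on Average

Claude

*Autonomous unpublished manuscript*

**Abstract**—Independent Gaussian sources acquire, at an unknown time, an unknown positive definite correlation matrix with off-diagonal entries in $\{0,\rho\}$. When two sources are sampled at every instant, the optimal information rate does not depend on how many become correlated. We keep the same average budget, but allow readings to be saved and the sources to be read one after another within an instant. We obtain a policy that is first-order optimal under Lorden's criterion for every such matrix, when the number of readings that can be saved diverges more slowly than the delay. The main result identifies the optimal information rate of each matrix with an explicit regression index, up to a relative error that vanishes as the maximum degree $\Delta$ of the correlation graph grows. This holds for rational $\rho$, and for any $\rho$ if the smallest eigenvalue is bounded away from zero. Under these conditions, two stages of reading are asymptotically as good as any number. The rate lies asymptotically between $2\rho\log\Delta$ and $2\kappa\log\Delta$, where $\kappa$ is the largest multiple of $\rho$ below 1, and both constants are sharp.

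## I. INTRODUCTION

A sampling constraint usually reflects a resource, such as energy or bandwidth, and many such resources can be stored for a short time. A monitor may then take few observations at one instant and many at the next. This is especially relevant when the change affects only the dependence between sources. An unusually large value at one source is no evidence of a change, but it marks an instant at which the other sources are unusually informative.

Chaudhuri, Fellouris and Tajer [1] considered $p$ independent standard Gaussian sources, some pairs of which acquire correlation $\rho$, when two sources are sampled at each instant. For a mean time to false alarm $\gamma$, they obtained the asymptotic lower bound $\log\gamma/\mathcal I$ on the delay, where $\mathcal I=-\frac12\log(1-\rho^2)$, and proposed a round-robin CUSUM rule to match it. The bound is the same whether two sources or all of them become correlated. General distributions and larger fixed budgets are treated in [2], independent sources in [3], and finite sets of sensing actions in [4]. Budgets on the average or total number of observations appear in [5], [6]. In all these works, what is observed at an instant is decided before any value from that instant is seen.

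In this paper we ask how much faster the change in [1] can be detected if two readings per instant is only an average, and each reading may depend on the earlier ones from the same instant. We first show that, for fixed $p$, the optimal delay is asymptotic to $\log\gamma/\mathcal J(\Sigma)$. Here $\mathcal J(\Sigma)$ is the value of a sequential design problem for the post-change covariance matrix $\Sigma$. This step adapts the arguments of [4], [7].

Our main contribution is the asymptotic solution of that design problem *for each individual* $\Sigma$. For rational $\rho$, or when the smallest eigenvalue of $\Sigma$ is bounded away from zero, we show that $\mathcal J(\Sigma)\sim2\Psi(\Sigma)$ as the maximum degree of the correlation graph grows, uniformly in $p$. The index $\Psi$ measures how many sources a pilot set predicts, relative to its size, and how well it predicts them. In particular, for any $\rho$, when $s$ sources become mutually correlated the constant $\mathcal I$ is replaced by $(2\rho+o(1))\log s$. It suffices to read the pilot set and then the sources whose predicted values are large. This is a consequence of the assumption in [1] that all non-zero correlations are equal: it fails when two non-zero values are allowed.

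Reading one correlated vector coordinate by coordinate was studied for hypothesis testing in [8]. The usefulness of extreme observations for inference on a correlation is the idea behind the distributed estimator of Hadar and Shayevitz [9]. The main difficulty here is the converse, which has to cover every sequential rule and every admissible graph. It uses the structure of graphs with bounded smallest eigenvalue, due to Hoffman [10] and Kim, Koolen and Yang [11]. It also uses a bound on selection bias in the spirit of [12], and a count of disjoint configurations in the spirit of [13].

## II. PROBLEM FORMULATION

Let $\mathbf X(t)$, $t\in\mathbb N$, be independent, centered Gaussian vectors in $\mathbb R^p$. Their covariance matrix is the identity for $t\le\nu$ and is $\Sigma\in\mathcal M$ for $t>\nu$. Here $\rho\in(0,1)$ is given, and $\mathcal M$ is the finite set of positive definite matrices, other than the identity, with unit diagonal and off-diagonal entries in $\{0,\rho\}$. We write $\mathbb P_\nu^\Sigma$ for the resulting measure and $\mathbb P_\infty$ when there is no change.

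A *reading rule* $\pi$ for a vector $X\in\mathbb R^p$ reads distinct coordinates $i_1,\dots,i_N$, where $0\le N\le p$. Whether a $k$th reading is taken, and from which source, may depend on the first $k-1$ readings and on an independent random seed. We set $S:=\{i_1,\dots,i_N\}$.

Let $\mathcal F_t$ be generated by the readings and seeds up to time $t$. A *policy* applies to $\mathbf X(t)$ a reading rule chosen on the basis of $\mathcal F_{t-1}$, and raises an alarm at an $\{\mathcal F_t\}$-stopping time $T\ge1$. If $N_t$ is the number of readings at time $t$, we require on every sample path that

$$
N_{s+1}+\dots+N_t\le 2(t-s)+B\qquad\text{for all }0\le s<t. \tag{1}
$$

The case $B=0$ is the budget of [1]. We denote by $\mathcal C(\gamma,B)$ the class of policies that satisfy (1) and $\mathbb E_\infty[T]\ge\gamma$. The delay of a policy is measured by Lorden's criterion [14],

$$
D^\Sigma:=\sup_{\nu\ge0}\ \operatorname{esssup}\ \mathbb E_\nu^\Sigma[(T-\nu)^+\mid\mathcal F_\nu].
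$$

In Sections IV and V, $p$ is fixed and

$$
\gamma\to\infty,\qquad B\to\infty,\qquad B=o(\log\gamma). \tag{2}
$$

Thus, the saved readings are a vanishing fraction of those spent during detection. We do not study regimes in which $p$ grows with $\gamma$.

## III. NOTATIONS AND STATISTICS

For a single vector $X\sim N(0,\Sigma)$ we write $\mathsf P$ and $\mathsf E$. Let $X_S$ and $\Sigma_S$ denote restrictions to $S$, and set $h(S):=-\frac12\log\det\Sigma_S\ge0$. The log-likelihood ratio of the readings of any rule is

$$
\lambda^\Sigma=h(S)-\tfrac12X_S^{\top}\Sigma_S^{-1}X_S+\tfrac12\|X_S\|^2 .
$$

For fixed $p$, its absolute value is at most a constant times $1+\|X\|^2$. Its second moments are therefore bounded uniformly over all rules and all matrices involved.

Let $\mathcal G_k$ be generated by the seed and the first $\min\{k,N\}$ readings. Each index is determined by the seed and the earlier readings, so conditional laws given $\mathcal G_k$ follow the usual Gaussian formulas. Let $\xi_k$ be the $k$th reading, standardized by its conditional mean and variance. It is standard normal given $\mathcal G_{k-1}$ on $\{N\ge k\}$, and $X_S^\top\Sigma_S^{-1}X_S=\sum_{k\le N}\xi_k^2$. Hence the information of $\pi$ is

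$$
\mathcal K^\Sigma(\pi):=\mathsf E[\lambda^\Sigma]=\mathsf E[h(S)]+\tfrac12\mathsf E\big[\|X_S\|^2-N\big]. \tag{3}
$$

We define

$$
\mathcal J(\Sigma):=\sup_{\pi:\,\mathsf EN\le2}\mathcal K^\Sigma(\pi),\qquad
\mathcal J_0(\Sigma):=\sup_{\pi:\,\mathsf EN\le2}\tfrac12\mathsf E\big[\|X_S\|^2-N\big],\qquad
\mathcal H(\Sigma):=\max_{S\ne\emptyset}\frac{h(S)}{|S|}.
$$

Reading one correlated pair shows that $\mathcal J\ge\mathcal I$, and (3) gives

$$
\mathcal J_0\le\mathcal J\le\mathcal J_0+2\mathcal H. \tag{4}
$$

Moreover,

$$
\mathcal H\le-\tfrac12\log\lambda_{\min}(\Sigma),\qquad\text{and}\qquad \mathcal H\le\tfrac12\log b\quad\text{if }\rho=a/b\text{ with }a,b\in\mathbb N. \tag{5}
$$

The second bound holds because $\det(b\Sigma_S)$ is a positive integer.

Two sources are *adjacent* if they are correlated under $\Sigma$. Let $\Delta$ be the maximum degree of this graph, and set

$$
L:=\lceil\log(1+\Delta)\rceil+2,\qquad m:=\lfloor1/\rho\rfloor,\qquad\kappa:=\rho\,(\lceil1/\rho\rceil-1).
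$$

For a non-empty *pilot set* $P$ of sources, let $r_x(P):=\operatorname{Var}(\mathsf E[X_x\mid X_P])$ be the squared multiple correlation of source $x$ with $P$. The regression index of $\Sigma$ is

$$
\Psi(\Sigma):=\max_{P\neq\emptyset}\ \max_{0<r\le1}\ r\log\frac{|\{x:r_x(P)\ge r\}|}{|P|}. \tag{6}
$$

The set in the numerator contains $P$, and its other elements are adjacent to $P$. Thus $0\le\Psi\le\log(1+\Delta)$.

## IV. UNIVERSAL ASYMPTOTIC LOWER BOUND

In this section we apply the change-of-measure method of Lai [7], with a Lagrange multiplier for the budget.

*Theorem 4.1:* Under (2), for every $\Sigma\in\mathcal M$,

$$
\inf_{\mathcal C(\gamma,B)}D^\Sigma\ge\frac{\log\gamma}{\mathcal J(\Sigma)}(1+o(1)).
$$

*Proof:* The function $b\mapsto\sup\{\mathcal K^\Sigma(\pi):\mathsf EN\le b\}$ is finite and non-decreasing. It is concave because rules can be randomized. Hence there is a $\beta\ge0$ such that

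$$
\mathcal K^\Sigma(\pi)\le\mathcal J+\beta(\mathsf EN-2)\qquad\text{for every }\pi .
$$

Fix a policy in $\mathcal C(\gamma,B)$, and let $\lambda_t$ be the value of $\lambda^\Sigma$ at time $t$. Under $\mathbb P_\nu^\Sigma$ and for $t>\nu$, the variables $\eta_t:=\lambda_t-\mathcal J-\beta(N_t-2)$ have non-positive conditional means. Their conditional variances are bounded by a constant $V$. By (1),

$$
\Lambda_k:=\sum_{t=\nu+1}^{\nu+k}\lambda_t\le k\mathcal J+\beta B+\sum_{t=\nu+1}^{\nu+k}\eta_t .
$$

Fix $\epsilon\in(0,1)$ and set $n:=\lfloor(1-\epsilon)\log\gamma/\mathcal J\rfloor$. Doob's inequality, applied to the centered $\eta_t$, gives for large $\gamma$

$$
\mathbb P_\nu^\Sigma\Big(\max_{k\le n}\Lambda_k>(1-\tfrac\epsilon2)\log\gamma\ \Big|\ \mathcal F_\nu\Big)\le\frac{nV}{(\frac\epsilon2\log\gamma-\beta B)^2}=o(1). \tag{7}
$$

There is a $\nu$ with $\mathbb P_\infty(T>\nu)>0$ and $\mathbb P_\infty(T\le\nu+n\mid T>\nu)\le n/\gamma$. Otherwise we would have $\mathbb E_\infty[T]<n\sum_{j\ge0}(1-n/\gamma)^j=\gamma$. For this $\nu$, a change of measure outside the event in (7) gives

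$$
\mathbb P_\nu^\Sigma(T\le\nu+n\mid T>\nu)\le\gamma^{1-\epsilon/2}\,\frac n\gamma+o(1)=o(1).
$$

Thus $D^\Sigma\ge n(1-o(1))$, uniformly over policies. It remains to let $\epsilon\to0$. ∎

*Remark 4.1:* Neither relaxation of [1] gives an unbounded gain by itself when $s$ sources become mutually correlated. Suppose first that $N\le2$. Given a first reading $x$, the second carries information either $0$ or $\mathcal I+\rho^2(x^2-1)/2\ge0$, so $\mathcal K^\Sigma\le\mathcal I$. Suppose instead that $\mathsf EN\le2$ but $S$ does not depend on $X$. Then (3) and (5) give $\mathcal K^\Sigma\le2\mathcal H\le-\log(1-\rho)$ for every $s$.

## V. PROPOSED PROCEDURE

Set $\ell:=\lfloor B/4\rfloor$. For each $\Sigma\in\mathcal M$, fix a rule $\pi(\Sigma)$ with $\mathsf EN\le2$ under $\Sigma$ and $\mathcal K^\Sigma(\pi(\Sigma))\ge\mathcal J(\Sigma)-1/\ell$. Divide time into blocks of length $\ell$, each with an allowance of $2\ell$ readings. In each block, the policy proceeds as follows.

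- It samples every pair $\lceil\sqrt\ell\rceil$ times, one pair per instant. From these samples alone it computes a maximum likelihood estimate $\hat\Sigma\in\mathcal M$.
- At each remaining instant, it applies $\pi(\hat\Sigma)$ if at least $p$ readings of the allowance are left. Otherwise it reads nothing.

Let $\hat\lambda_t$ equal $\lambda^{\hat\Sigma}$ when $\pi(\hat\Sigma)$ is applied at time $t$, and $0$ otherwise. The detection statistic and the stopping time are

$$
Y_t:=\max\{Y_{t-1},0\}+\hat\lambda_t,\quad Y_0:=0,\qquad \tilde T:=\inf\{t\ge1:Y_t\ge\log\gamma\}.
$$

*Theorem 5.1:* Under (2), this policy belongs to $\mathcal C(\gamma,B)$ for all large $\gamma$, and for every $\Sigma\in\mathcal M$,

$$
D^\Sigma\le\frac{\log\gamma}{\mathcal J(\Sigma)}(1+o(1)).
$$

*Proof:* An interval of length $n$ meets at most $n/\ell+2$ blocks, so (1) holds. Set $\tilde Y_t:=(1+\tilde Y_{t-1})e^{\hat\lambda_t}$, with $\tilde Y_0:=0$. Then $\tilde Y_t-t$ is a $\mathbb P_\infty$-martingale and $\tilde Y_t\ge e^{Y_t}$ for $t\ge1$. Therefore $\mathbb E_\infty[\tilde T\wedge n]\ge\gamma\,\mathbb P_\infty(\tilde T\le n)$ for all $n$, which implies $\mathbb E_\infty[\tilde T]\ge\gamma$.

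Let $\zeta_1,\zeta_2,\dots$ be the sums of $\hat\lambda_t$ over the blocks that lie entirely after $\nu$. They are i.i.d., independent of $\mathcal F_\nu$, and satisfy $\mathbb E[\zeta_1^2]=O(\ell^2)$.

Distinct matrices differ on some pair, so $\hat\Sigma=\Sigma$ in such a block with probability $1-o(1)$. Given this event, each application of the rule costs at most $p$ readings, and at most 2 on average. By Chebyshev's inequality, the expected number of applications is $\ell(1-o(1))$. Wald's identity then gives $\mathbb E[\zeta_1]=\ell(\mathcal J+o(1))$, since the event $\hat\Sigma\neq\Sigma$ contributes $o(\ell)$.

At the end of the $j$th such block, $Y_t\ge\zeta_1+\dots+\zeta_j$. By Lorden's inequality [15], the expected number of steps for this random walk to reach $\log\gamma$ is at most $\log\gamma/\mathbb E[\zeta_1]+\mathbb E[\zeta_1^2]/\mathbb E[\zeta_1]^2$. Consequently $D^\Sigma\le\ell\log\gamma/\mathbb E[\zeta_1]+O(\ell)$, and $\ell=o(\log\gamma)$. ∎

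The same proof applies to any fixed rules $\pi(\Sigma)$ with $\mathsf EN\le2$ and positive information, with $\mathcal J(\Sigma)$ replaced by $\mathcal K^\Sigma(\pi(\Sigma))$.

## VI. THE OPTIMAL INFORMATION RATE

In this section we evaluate $\mathcal J(\Sigma)$. Throughout, $C$ denotes a constant that depends only on $\rho$ and may change from line to line. A *two-stage rule* reads nothing with a fixed probability. Otherwise it reads a fixed set of sources, and then a second set determined by their values.

*Theorem 6.1:* For every $p$ and every $\Sigma\in\mathcal M$,

$$
2\Psi(\Sigma)-C\log L\ \le\ \mathcal J(\Sigma)\ \le\ 2\Psi(\Sigma)+2\mathcal H(\Sigma)+C\sqrt{L\log L},
$$

and the lower bound is achieved by a two-stage rule. In particular, if $\rho$ is rational, or if $\lambda_{\min}(\Sigma)$ is bounded away from zero, then uniformly in $p$ and $\Sigma$,

$$
\mathcal J(\Sigma)=2\Psi(\Sigma)+O\big(\sqrt{L\log L}\big).
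$$

Corollary 7.1 below shows that $\mathcal J$ is then of order $L$, so the error term is of smaller order as $\Delta\to\infty$.

The proof rests on five lemmas. The first is a form of the structure theorem in [10], [11]. We prove the version that we need.

*Lemma 6.1:* There is an integer $c\ge1$, depending only on $\rho$, with the following property. For every $\Sigma\in\mathcal M$ there is a family of sets of sources, called *groups*, with source-by-group incidence matrix $\Gamma$, such that:

1. every source lies in at most $m$ groups;
2. two distinct groups share at most $c$ sources;
3. $R:=\Sigma-\rho\Gamma\Gamma^\top$ has at most $c$ non-zero entries in each row.

*Proof:* Let $(v_x)$ be unit vectors with Gram matrix $\Sigma$. By Bessel's inequality, no source has more than $\alpha:=\lfloor\rho^{-2}\rfloor$ pairwise non-adjacent neighbors.

Suppose that $x$ lies outside a clique and has $j$ neighbors $y_l$ and $j$ non-neighbors $y'_l$ in it. The vectors $v_{y_l}-v_{y'_l}$ are orthogonal, have squared norm $2(1-\rho)$, and have inner product $\rho$ with $v_x$. Hence $j\le b:=\lceil2/\rho^2\rceil$.

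Let $n$ be sufficiently large in terms of $\rho$. For a clique $K$, let $u_K$ be the average of its vectors, so that $\|u_K\|^2=\rho+(1-\rho)/|K|$. When $|K|=n$, let $Q(K)\supseteq K$ be the set of sources with at least $n-b$ neighbors in $K$. Then

$$
\langle v_x,u_K\rangle\ge\rho(1-b/n)\ \text{ if }x\in Q(K),\qquad \langle v_x,u_K\rangle\le\rho b/n\ \text{ otherwise}. \tag{8}
$$

The groups are the distinct sets $Q(K)$. For $n$-cliques $K,K'$ we claim that

$$
|K'\cap Q(K)|\ge\sqrt n\quad\Longrightarrow\quad Q(K')=Q(K). \tag{9}
$$

Indeed, by (8), the average of the vectors in $K'\cap Q(K)$ is within squared distance $n^{-1/2}+(1+2b)/n$ of both $u_K$ and $u_{K'}$. Thus $\|u_K-u_{K'}\|<\rho(1-2b/n)$, and (8) gives the claim.

By (8) and (9), $\langle u_K,u_{K'}\rangle\le n^{-1/2}+\rho b/n$ when $Q(K)\ne Q(K')$. If $x$ lay in $m+1$ groups, the inner product of $v_x$ with the sum of the corresponding $u_K$ would give

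$$
(m+1)\rho(1-b/n)\le\big((m+1)\rho+O(n^{-1/2})\big)^{1/2}.
$$

This is false for large $n$, because $(m+1)\rho>1$. Property 1 follows.

Any $\alpha+1$ members of $Q(K)$ have a common neighbor in $K$, so they are not pairwise non-adjacent. By Ramsey's theorem, there is an $n'$, depending only on $\rho$, such that any $n'$ sources in a group, or in the neighborhood of a source, contain an $n$-clique. By (9), two distinct groups share fewer than $n'$ sources. This is property 2.

Finally, fix $x$. If $y\ne x$ and $R_{xy}\ne0$, one of three cases occurs.

- The sources $x,y$ share two groups. This holds for at most $m^2n'$ sources $y$.
- They share a group $Q$ but are not adjacent. If $n'$ such $y$ lay in $Q$, they would contain an $n$-clique $K'$ with $Q(K')=Q\ni x$, although $x$ has no neighbor in $K'$.
- They are adjacent but share no group. If there were $n'$ such $y$, they would contain an $n$-clique $K'$, and $Q(K')$ would contain both $K'$ and $x$.

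This proves property 3. ∎

From now on we fix any family of groups with properties 1–3. The entries of $R$ lie in $[-1,1]$, so $\|R\|\le c$. By property 3, each group has at most $1+\Delta+c\le Ce^L$ members.

An *item of order $j$* is a pair $(x,A)$, where $A$ is a set of $j\ge1$ groups that all contain $x$. Let $d_j$ be the least positive integer such that, for every set $U$ of groups, at most $d_j|U|$ items of order $j$ have $A\subseteq U$. Define

$$
\Phi:=\max_{1\le j\le m}j\log d_j .
$$

A group $Q$ occurs in at most $2^m|Q|$ items. Hence $\log d_j\le\log\Delta+C$ and $\Phi\le CL$.

The next lemma limits how strongly a reading rule can bias weakly dependent variables by selecting among them. Its bounds do not involve the number of variables.

*Lemma 6.2:* Let $(V_u)$ be a finite, centered family, jointly Gaussian with $X$, whose covariance matrix has norm at most $\sigma$. Consider a reading rule whose seed is independent of $(X,V)$, and a set $U$ of indices determined by its seed and readings. Then

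$$
\mathsf E\sum_{u\in U}V_u^2\le\sigma\,\mathsf E[|U|+N], \tag{10}
$$

$$
\mathsf E\sum_{u\in U}\exp\big(V_u-\tfrac12\operatorname{Var}V_u\big)\le2\,\mathsf E|U|+6\sigma\,\mathsf EN. \tag{11}
$$

*Proof:* Let $a_{uk}:=\operatorname{Cov}(V_u,\xi_k\mid\mathcal G_{k-1})$ on $\{N\ge k\}$, and $a_{uk}:=0$ otherwise. Given $\mathcal G_k$, the variable $V_u$ is Gaussian with mean $\mu_u(k)=\sum_{l\le k}a_{ul}\xi_l$ and variance $\operatorname{Var}V_u-\sum_{l\le k}a_{ul}^2$. The conditional covariance matrices of $V$ have norm at most $\sigma$, so $\sum_ua_{uk}^2\le\sigma$ for each $k$. Therefore

$$
\sum_u\sum_k a_{uk}^2\le\sigma N. \tag{12}
$$

Now (10) follows from $\mathsf E[V_u^2\mid\mathcal G_p]\le\mu_u(p)^2+\sigma$ and $\mathsf E[\mu_u(p)^2]=\mathsf E\sum_ka_{uk}^2$.

For (11), consider the martingale

$$
W_u(k):=\mathsf E\big[e^{V_u-\frac12\operatorname{Var}V_u}\mid\mathcal G_k\big]=\exp\Big(\mu_u(k)-\tfrac12\sum_{l\le k}a_{ul}^2\Big),
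$$

and let $\tau$ be the first $k$ with $W_u(k)\ge2$. The function $f(w):=w\log w-w+1$ is non-negative, vanishes at 1, and satisfies $f(w)\ge w/6$ for $w\ge2$. The conditional mean of the $k$th increment of $f(W_u)$ is $\frac12W_u(k-1)a_{uk}^2$, which is at most $a_{uk}^2$ on $\{\tau\ge k\}$. Thus

$$
\mathsf E[W_u(p);\tau\le p]=\mathsf E[W_u(\tau);\tau\le p]\le6\,\mathsf E f(W_u(\tau\wedge p))\le6\,\mathsf E\sum_ka_{uk}^2 .
$$

Since $W_u(p)<2$ on $\{\tau>p\}$, we obtain $\mathsf E[W_u(p);u\in U]\le2\mathsf P(u\in U)+6\,\mathsf E\sum_ka_{uk}^2$. Sum over $u$ and use (12). ∎

The following lemma is the central step. A rule may examine a group because the other groups of its members are already known to have large values. Property 2 prevents this from helping many members at once.

*Lemma 6.3:* Every reading rule satisfies

$$
\mathsf E\|X_S\|^2\le\big(2\rho\Phi+C\sqrt{L\log L}\big)\,\mathsf EN .
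$$

*Proof:* We divide the proof into four steps.

*Step 1: Independent factors.* The matrix $R$ need not be positive semidefinite, so we add noise. Let $X'\sim N(0,cI_p-R)$ be independent of $X$ and of the seed. Then $X+X'$ has covariance matrix $\rho\Gamma\Gamma^\top+cI_p$, and we can write

$$
X+X'=\sqrt\rho\,\Gamma Z+\sqrt c\,Z'
$$

with $(Z,Z')$ standard Gaussian. To construct $(Z,Z')$, draw it from its conditional law given this sum, using fresh randomness. All these vectors are then jointly Gaussian and independent of the seed, and

$$
X=\sqrt\rho\,F+\tilde X,\qquad F:=\Gamma Z,\qquad\tilde X:=\sqrt c\,Z'-X'.
$$

The covariance matrix of $\tilde X$ has norm at most $6c$, so (10) gives

$$
\mathsf E\|\tilde X_S\|^2\le C\,\mathsf EN. \tag{13}
$$

Let $U$ be the set of groups that meet $S$, so that $|U|\le mN$. By (11), for every $\theta$,

$$
\mathsf E\sum_{Q\in U}e^{\theta Z_Q-\theta^2/2}\le(2m+6\theta^2)\,\mathsf EN. \tag{14}
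$$

*Step 2: Owners and bundles.* By Hall's theorem and the definition of $d_j$, each item $(x,A)$ can be assigned an *owner* $Q\in A$ so that no group owns more than $d_j$ items of order $j$.

Suppose that two items $(x,A)$ and $(x',A')$ have the same owner $Q$ and share another group $Q'$. Then $x'\in Q\cap Q'$. By property 2, each item is in this relation with at most $mc2^m$ others. Greedy coloring therefore splits the items owned by $Q$ into at most $C$ *bundles*. Within a bundle, all items have the same order and the sets $A\setminus\{Q\}$ are pairwise disjoint. All these choices are deterministic.

*Step 3: Few items are high.* Set

$$
a:=\sqrt{6\log L},\qquad z:=\sqrt{2\Phi+6m\log L},\qquad Z_A:=\sum_{Q\in A}Z_Q .
$$

Call an item $(x,A)$ with owner $Q$ *high* if $Q\in U$, $Z_Q>a$ and $Z_A>z$. We claim that

$$
\mathsf E[\text{number of high items}]\le CL^{-1}\,\mathsf EN. \tag{15}
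$$

For a bundle $\mathcal B$, let $n_{\mathcal B}$ be the number of its items with $Z_A>z$. The bundles with $n_{\mathcal B}<L$ contain at most $CL\,|\{Q\in U:Z_Q>a\}|$ high items. By (14) with $\theta=a$, the expectation of this quantity is at most

$$
CL(1+a^2)e^{-a^2/2}\,\mathsf EN\le CL^{-1}\mathsf EN .
$$

For the other bundles, fix the order $j$ and set $\theta:=z/j$, so that $\theta^2\le CL$. Write $w_Q:=e^{\theta Z_Q-\theta^2/2}$. For every $L$-element subset $u$ of a bundle of order $j$ with owner $Q$, define

$$
V_u:=\theta Z_Q+\theta\sum_{(x,A)\in u}(Z_A-Z_Q).
$$

By disjointness, $V=\theta MZ$ for a zero-one matrix $M$, and $\operatorname{Var}V_u=\theta^2(1+L(j-1))$.

The row sums of $M$ are at most $mL$. A group occurs in at most $Ce^L$ items, and an item lies in at most $d_j^L$ of the subsets $u$. Hence the column sums are at most $C(ed_j)^L$. Since $\|M\|^2$ is at most the product of the largest row sum and the largest column sum, the covariance matrix of $V$ has norm at most $CL^2(ed_j)^L$. At most $Cd_j^LN$ subsets have their owner in $U$, so (11) gives

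$$
\mathsf E\sum_{u:\text{ owner in }U}e^{V_u-\frac12\operatorname{Var}V_u}\le CL^2(ed_j)^L\,\mathsf EN. \tag{16}
$$

If every item of $u$ has $Z_A>z$, then

$$
e^{V_u-\frac12\operatorname{Var}V_u}=w_Q^{1-L}\prod_{(x,A)\in u}e^{\theta Z_A-j\theta^2/2}\ge w_Q^{1-L}e^{Lz^2/(2j)} .
$$

A bundle with $n_{\mathcal B}\ge L$ has $\binom{n_{\mathcal B}}{L}\ge(n_{\mathcal B}/L)^L$ such subsets. Put $y_{\mathcal B}:=n_{\mathcal B}e^{z^2/(2j)}/L$. Let $\sum'$ run over the bundles of order $j$ with $n_{\mathcal B}\ge L$ and owner $Q\in U$. By (16) and (14),

$$
\mathsf E\sum\nolimits'w_Q^{1-L}y_{\mathcal B}^L\le CL^2(ed_j)^L\,\mathsf EN,\qquad\mathsf E\sum\nolimits'w_Q\le CL\,\mathsf EN .
$$

Hölder's inequality now yields

$$
\mathsf E\sum\nolimits'y_{\mathcal B}\le\Big(\mathsf E\sum\nolimits'w_Q^{1-L}y_{\mathcal B}^L\Big)^{1/L}\Big(\mathsf E\sum\nolimits'w_Q\Big)^{1-1/L}\le CLd_j\,\mathsf EN .
$$

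Since $z^2/(2j)\ge\log d_j+3\log L$, it follows that $\mathsf E\sum'n_{\mathcal B}\le CL^{-1}\mathsf EN$. Summing over $j$ proves (15).

*Step 4: Conclusion.* Suppose that $x\in S$ and $F_x>z+ma$. Then $(x,A)$ is high for $A:=\{Q\ni x:Z_Q>a\}$. Step 3 also applies with $-Z$ in place of $Z$, so

$$
\mathsf E\,|\{x\in S:|F_x|>z+ma\}|\le CL^{-1}\,\mathsf EN. \tag{17}
$$

Next, $\operatorname{Var}F_x\le m$ and $\|\Gamma\Gamma^\top\|\le Ce^L$. Applying (11) to $\pm\sqrt L\,F$ gives $\mathsf E\sum_{x\in S}e^{\sqrt L|F_x|}\le e^{C_1L}\,\mathsf EN$, where $C_1$ depends only on $\rho$. As $(y^+)^2\le e^{\sqrt L\,y}$ for all real $y$,

$$
\mathsf E\sum_{x\in S}\big((|F_x|-C_1\sqrt L)^+\big)^2\le\mathsf EN. \tag{18}
$$

Finally,

$$
|F_x|\le z+ma+C_1\sqrt L\;\mathbb 1\{|F_x|>z+ma\}+(|F_x|-C_1\sqrt L)^+ .
$$

By Minkowski's inequality, (13), (17) and (18),

$$
\big(\mathsf E\|X_S\|^2\big)^{1/2}\le\big(\sqrt\rho\,z+C\sqrt{\log L}\big)(\mathsf EN)^{1/2}.
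$$

Squaring and using $z\le C\sqrt L$ completes the proof. ∎

*Lemma 6.4:* $\rho\Phi\le\Psi+C\log L$.

*Proof:* Let $\Phi=j\log d_j$. We may assume that $d_j>2^{m+1}L+1$ and that $L$ exceeds any given constant, since otherwise $\Phi\le C\log L$.

By minimality of $d_j$, there is a set $U$ of groups such that more than $(d_j-1)|U|$ items of order $j$ have $A\subseteq U$. Discard the items that involve a group with fewer than $L$ members. There are at most $2^mL|U|$ of them, so the remaining items involve at least $2^{-m-1}(d_j-1)|U|$ distinct sources.

For each $Q\in U$ with $|Q|\ge L$, choose $P_Q\subseteq Q$ of size $L$. Let $P$ be the union of these sets, so that $|P|\le L|U|$. For a remaining item $(x,A)$, put $y:=L^{-1}\sum_{Q\in A}\mathbb 1_{P_Q}$.

By property 2, the entries of $\Gamma^\top y$ lie in $[1,1+mc/L]$ on $A$ and in $[0,mc/L]$ elsewhere. By property 1, their sum is at most $m^2$. Also $\|y\|_\infty\le m/L$ and $\|y\|^2\le m^2/L$. Property 3 therefore gives

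$$
\operatorname{Cov}(X_x,y^\top X)\ge j\rho-C/L,\qquad\operatorname{Var}(y^\top X)\le j\rho+C/L .
$$

Hence $r_x(P)\ge j\rho-C/L$, and

$$
\Psi\ge\Big(j\rho-\frac CL\Big)\log\frac{d_j-1}{2^{m+1}L}\ge\rho\Phi-C\log L.\qquad∎
$$

*Lemma 6.5:* There is a two-stage rule with $\mathsf EN\le2$ and $\frac12\mathsf E[\|X_S\|^2-N]\ge2\Psi-C\log L$.

*Proof:* Let $(P,r)$ attain the maximum in (6). Set $P':=\{x\notin P:r_x(P)\ge r\}$ and $d:=|P'|/|P|\le\Delta$, so that $\Psi=r\log(1+d)$. If $d\le L$, it suffices to read one fixed correlated pair.

Otherwise, define $z>0$ by $\mathsf P(|\xi|>z)=L/d$, where $\xi$ is standard normal. The Gaussian tail bounds give

$$
2\log(1+d)-C\log L\le z^2\le2L .
$$

With probability $2/((1+L)|P|)$, read $P$ and then every $x\in P'$ such that

$$
|\mathsf E[X_x\mid X_P]|>z\sqrt{r_x(P)} .
$$

With the remaining probability, read nothing. When $P$ is read, the second stage has expected size $L|P|$, so $\mathsf EN=2$.

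The first stage contributes zero to $\mathsf E[\|X_S\|^2-N]$. Every source read in the second stage has $\mathsf E[X_x^2\mid X_P]\ge rz^2$. Thus

$$
\tfrac12\mathsf E\big[\|X_S\|^2-N\big]\ge\frac L{1+L}(rz^2-1)\ge2\Psi-C\log L.\qquad∎
$$

*Proof of Theorem 6.1:* Lemmas 6.5 and 6.3 give

$$
2\Psi-C\log L\le\mathcal J_0\le2\rho\Phi+C\sqrt{L\log L}.
$$

The theorem follows from Lemma 6.4 and (3)–(5). ∎

## VII. CONSEQUENCES AND EXAMPLES

We first describe the range of the optimal rate in terms of the maximum degree.

*Corollary 7.1:*

(i) If $\rho$ is rational, or if $\lambda_{\min}(\Sigma)$ is bounded away from zero, then as $\Delta\to\infty$, uniformly in $p$ and $\Sigma\in\mathcal M$,

$$
(2\rho-o(1))\log\Delta\le\mathcal J(\Sigma)\le(2\kappa+o(1))\log\Delta .
$$

The two constants coincide when $\rho\ge1/2$.

(ii) For every $\rho$, if the graph is a disjoint union of cliques and the largest has size $s\to\infty$, then $\mathcal J(\Sigma)\sim2\rho\log s$.

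(iii) For every $\rho$, there are matrices in $\mathcal M$ with $\Delta\to\infty$, $\lambda_{\min}(\Sigma)\ge1-\kappa$ and $\mathcal J(\Sigma)\sim2\kappa\log\Delta$.

*Proof:* In each case $\mathcal H$ is bounded, by (5). Lemmas 6.3–6.5 and (4) then give $\mathcal J=2\rho\Phi+o(\log\Delta)$ for any family of groups with properties 1–3.

(i) By properties 1 and 3, $d_1\ge(\Delta-c)/m$. This gives the lower bound. If $j\rho<1$, then $j\rho\log d_j\le\kappa\log\Delta+C$.

It remains to treat $j=m=1/\rho$. The items of order $m$ with $A\subseteq U$ correspond to the sources that lie in $m$ groups of $U$, and these sources have $R_{xx}=0$. By property 3, we can select at least a fraction $1/(c+1)$ of them on which $R$ vanishes. The corresponding principal submatrix of $\Sigma$ has rank at most $|U|$ and is positive definite. Hence $d_m\le c+1$.

(ii) Take the cliques as groups. Then $\Phi=\log s$ and $\lambda_{\min}(\Sigma)=1-\rho$.

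(iii) Let $k:=\kappa/\rho$ and let $q>k$ be prime. Index the sources by $(a,b)\in\mathbb F_q^2$. Take as groups the $kq$ lines $\{a+ib=v\}$, where $1\le i\le k$ and $v\in\mathbb F_q$. Two sources share at most one line, so

$$
\Sigma:=\rho\Gamma\Gamma^\top+(1-\kappa)I_p\in\mathcal M .
$$

Here $\Delta=k(q-1)$, $d_k\ge q/k$, and no item has order above $k$. Thus $\rho\Phi\sim\kappa\log\Delta$. ∎

Under the conditions of (i), the policy of Section V can be run with the rules of Lemma 6.5. The limiting ratio of its delay to the optimal delay, as $\gamma\to\infty$, is then $1+O(\sqrt{\log L/L})$ for large $\Delta$.

The definitions of $\mathcal J$ and $\Psi$ apply to any positive definite correlation matrix. The next result shows that Theorem 6.1 depends on having a single non-zero correlation.

*Proposition 7.1:* Let $\rho<1/2$. There are correlation matrices of size $n^2$, with off-diagonal entries in $\{\rho,2\rho\}$ and smallest eigenvalue $1-2\rho$, such that as $n\to\infty$,

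$$
2\Psi\le4\rho\log n\qquad\text{and}\qquad\mathcal J\ge(8\rho-o(1))\log n .
$$

*Proof:* Let $X_{ij}:=\sqrt\rho\,(Z_0+Z_i)+\sqrt{1-2\rho}\,Z_{ij}$ for $1\le i,j\le n$, where all the $Z$'s are independent and standard normal. A source outside $P$ has $r_x(P)\le2\rho$, and it has $r_x(P)\le\rho$ if its row does not meet $P$. At most $n|P|$ sources lie in rows that meet $P$. Hence $\Psi\le\max\{2\rho\log n,\ \rho\log n^2\}=2\rho\log n$.

Fix $\epsilon\in(0,1)$, and set $b:=\lceil\log n\rceil$ and $y:=\sqrt{2\rho(1-\epsilon)\log n}$. Consider the following three-stage rule.

- Read one source in each of $b$ rows, and let $\bar X_0$ be their average.
- If $\bar X_0>y$, read $b$ sources in every other row $i$, and let $\bar X_i$ be their average.
- If also $\bar X_i>2y$, read the rest of row $i$.

We have $q_0:=\mathsf P(\bar X_0>y)\ge n^{-1+\epsilon-o(1)}$. Given $\bar X_0$, the variable $\bar X_i$ is Gaussian with mean $(1-O(1/b))\bar X_0$ and variance at least $\rho$. Thus $\mathsf P(\bar X_i>2y\mid\bar X_0>y)\ge n^{-1+\epsilon-o(1)}$.

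The expected sizes of the stages are $b$, at most $q_0nb$, and at least $q_0n^{1+\epsilon-o(1)}$. Hence $\mathsf EN\to\infty$, and the third stage accounts for a fraction $1-o(1)$ of it.

For a source read in that stage, $\mathsf E[X_{ij}\mid\bar X_0,\bar X_i]$ is a convex combination of $\bar X_i$ and $\mathsf E[X_{ij}\mid\bar X_0]\ge0$, with weight $1-O(1/b)$ on $\bar X_i$. It is therefore at least $2y(1-o(1))$. Running the rule with probability $2/\mathsf EN$ and using (3) gives $\mathcal J\ge4y^2(1-o(1))$. Let $\epsilon\to0$. ∎

Finally, the gain is already substantial for small networks. Suppose that $s\ge3$ sources become mutually correlated. Read one of them, and read the other $s-1$ if its absolute value exceeds $z$, where $\mathsf P(|\xi|>z)=1/(s-1)$. Then $\mathsf EN=2$, and (3) gives

$$
\mathcal K^\Sigma=-\frac12\log(1-\rho)-\frac{\log(1+(s-1)\rho)}{2(s-1)}+(s-1)\rho^2z\,\phi(z),
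$$

where $\phi$ is the standard normal density. The table evaluates this formula at $\rho=0.7$, the value used in [1].

| $s$ | Two readings at every instant, $\mathcal I$ | Saved readings only, $2\mathcal H$ | The rule above, $\mathcal K^\Sigma$ |
|---|---|---|---|
| 10 | 0.34 | 0.88 | 1.28 |
| 100 | 0.34 | 1.15 | 2.40 |
| 1000 | 0.34 | 1.20 | 3.46 |

By Theorem 5.1, the first-order delay in these three cases is smaller than $\log\gamma/\mathcal I$ by factors of at least 3.7, 7 and 10, at the same long-run sampling rate.
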